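\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DM}{D^{\mathrm M}}

\begin{document}

\title{On Tight Bounds for Measured $f$-Divergences Under a Given Quantum Triangular Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize measured $f$-divergences, the smallest quantum extensions of $f$-divergences, over pairs of finite-dimensional states with a given Petz triangular discrimination. The function $f$ is twice differentiable and strictly convex. For symmetric $f$, the binary divergence $g$ gives the minimum at every level if and only if $\sqrt{1-t^2}\,g'(t)/t$ is non-decreasing. This is one end of a family of criteria whose other end is Nishiyama's sufficient condition for probability measures. For $f$, symmetric or not, whose tangent lines have an operator concave parametrization, we determine the infimum exactly. For the same class we also solve the problem under given distinct means and positive, possibly unequal, ordered variances of a non-Hermitian operator. The class contains all $\alpha$-divergences. For the measured relative entropy we obtain the optimal curve explicitly, and the best linear constant $1.5936\ldots$
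\end{abstract}

\section{Introduction}
A basic question about divergence measures is how small one of them can be when another is fixed. For symmetric $f$-divergences and a fixed total variation distance, the answer is a binary divergence~\cite{gilardoni}. Nishiyama~\cite{nishiyama22} proved the analogue for the triangular discrimination $\Delta$. If $g$ is the binary $f$-divergence and $g'(t)/t$ is non-decreasing, then
\begin{align}\label{source}
\min_{\Delta(P,Q)=d}\ \tfrac12\bigl(D_f(P\|Q)+D_f(Q\|P)\bigr)=g(\sqrt d).
\end{align}
He deduced a bound under given means and variances that is tight for equal variances, and he asked about asymmetric divergences and unequal variances. For probability measures, a constraint on $\Delta$ can be reduced to small alphabets~\cite{harremoes,guntuboyina}, and the moment problem for the $\alpha$-divergences with $\alpha\in[-1,2]$ is solved in~\cite{nishiyama21}.

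Salazar~\cite{salazar1,salazar2,salazar3} carried bounds of this kind over to Petz's quantum $f$-divergences~\cite{petz}. These are the classical divergences of the Nussbaum--Szko{\l}a distributions~\cite{nussbaum}, so classical inequalities apply to them directly. However, those distributions are in general not the outcome distributions of a measurement. Such bounds therefore do not tell us how much divergence can be observed, and they do not cover smaller extensions such as the one given by the fidelity. The closest result we know on this question is due to Cheng and Liu~\cite{cheng}, who bound the minimum error probability of a quantum test by the harmonic mean of the Nussbaum--Szko{\l}a distributions.

In this paper we fix the Petz triangular discrimination of two finite-dimensional states and minimize the \emph{measured} $f$-divergence. Our lower bounds then hold for every quantum extension that satisfies data processing. Theorem~\ref{th1} gives a necessary and sufficient condition for \eqref{source} to remain true, and contains \eqref{source} as a special case. Theorems~\ref{th2} and~\ref{th3} allow asymmetric divergences and unequal variances. They give lower bounds for all $f$, and the exact infimum when the tangent lines of $f$ have an operator concave parametrization. The main tool is a family of measurements that does not depend on $f$ (Lemma~\ref{lem_key}). We close with explicit inequalities and an application to quantum thermodynamics.

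\section{Preliminaries}
We first fix notation. Matrices are complex and of arbitrary finite size, and scalars stand for multiples of the identity. A state is a positive semidefinite matrix of trace one, and probability vectors are identified with diagonal states. Logarithms are natural.

\begin{definition}
Let $f:(0,\infty)\to\mathbb R$ be twice differentiable and strictly convex, with $f(1)=0$. Put $F(p,q):=qf(p/q)$, extended by limits when one argument vanishes, and $F(0,0):=0$. The $f$-divergence is $D_f(P\|Q):=\sum_iF(p_i,q_i)$, and the \emph{binary $f$-divergence} is
\[
g(t):=D_f(R_t\|R_t^\dagger),\qquad R_t:=\bigl(\tfrac{1-t}2,\tfrac{1+t}2\bigr),\quad R_t^\dagger:=R_{-t},\quad |t|\le1 .
\]
We call $f$ \emph{symmetric} if $F(p,q)=F(q,p)$. In that case $g(t)=F(1+t,1-t)$.
\end{definition}
The function $F:[0,\infty)^2\to(-\infty,\infty]$ is the supremum of its tangent linear forms at points with $p,q>0$. Hence it is lower semicontinuous, positively homogeneous and subadditive. The function $g$ is even and convex, so it is non-decreasing on $[0,1]$. The functional in \eqref{source} is the divergence generated by the symmetric function $\frac12(f(y)+yf(1/y))$, which has the same $g$.

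\begin{definition}
For matrices $A,B\ge0$, the \emph{measured $f$-divergence} is
\[
\DM_f(A\|B):=\sup\sum_iF(\tr AE_i,\tr BE_i),
\]
where the supremum is over finite families $E_i\ge0$ with $\sum_iE_i=1$.
\end{definition}
On diagonal states $\DM_f$ equals $D_f$. Any divergence with this property that does not increase under quantum channels is at least $\DM_f$.

\begin{definition}
Let $A,B\ge0$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $\psi_i,\psi_j'$, and put $c_{ij}:=\langle\psi_i,\psi'_j\rangle$. With $0/0:=0$, the \emph{Petz triangular discrimination}~\cite{salazar2} and the associated harmonic sum are
\[
\Delta(A,B):=\frac12\sum_{i,j}\frac{(a_i-b_j)^2}{a_i+b_j}|c_{ij}|^2,\qquad
\Phi(A,B):=\sum_{i,j}\frac{a_ib_j}{a_i+b_j}|c_{ij}|^2 .
\]
For states $\rho,\sigma$ and $\kappa\in[0,1]$, put $\rho_\kappa:=\frac{1+\kappa}2\rho+\frac{1-\kappa}2\sigma$, $\sigma_\kappa:=\rho+\sigma-\rho_\kappa$, and
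\begin{align}\label{def_kappa}
\Delta_\kappa(\rho,\sigma):=\max_X\Bigl\{\re\tr(\rho-\sigma)X-\tfrac12\tr\rho_\kappa XX^*-\tfrac12\tr\sigma_\kappa X^*X\Bigr\},
\end{align}
where $X$ ranges over all matrices.
\end{definition}
By Lemma~\ref{lem_basic} below, each $\Delta_\kappa$ extends the classical triangular discrimination, and the largest of them is $\Delta_1=\Delta$.

\begin{definition}
We call $f$ (or $F$) \emph{regular} if there are operator concave functions $\xi_1,\xi_2$ on an open interval $I$ such that
\begin{align}\label{regular}
F(p,q)=\max_{x\in I}\{p\,\xi_1(x)+q\,\xi_2(x)\}\qquad\text{for all }p,q>0 .
\end{align}
\end{definition}
This is a version of the known condition under which $\DM_f$ is the value of a concave program; see~\cite{matsumoto,berta}, \cite[Theorem~5.8]{hiai} and \cite[Theorem~2]{fang}. The following divergences are regular.
\begin{itemize}
\item Kullback--Leibler divergence, $f(y)=y\ln y$: take $\xi_1=1+\ln x$ and $\xi_2=-x$.
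\item $\alpha$-divergences, $f(y)=\frac{y^\alpha-1}{\alpha(\alpha-1)}$: for $\alpha\ge\frac12$, $\alpha\ne1$, take $\xi_1=\frac{x^{1-1/\alpha}}{\alpha-1}$ and $\xi_2=-\frac x\alpha-\frac1{\alpha(\alpha-1)}$. The order $\alpha=1$ means the Kullback--Leibler divergence. Exchanging $p$ and $q$ gives the orders $\alpha<\frac12$, up to a linear form.
\item Triangular discrimination: take $\xi_1=x-\frac12x^2$ and $\xi_2=-x-\frac12x^2$.
\item Jensen--Shannon divergence: take $\xi_1=\frac12\ln(1+x)$ and $\xi_2=\frac12\ln(1-x)$.
\end{itemize}

\begin{definition}
For states $\rho,\sigma$ and any matrix $X$, the means and \emph{ordered variances} are
\begin{align*}
m_\rho&:=\tr\rho X, & v_\rho&:=\tr\rho(X-m_\rho)(X-m_\rho)^*,\\
m_\sigma&:=\tr\sigma X, & v_\sigma&:=\tr\sigma(X-m_\sigma)^*(X-m_\sigma).
\end{align*}
Let $V_f$ be the infimum of $\DM_f(\rho\|\sigma)$ over all triples $(\rho,\sigma,X)$ for which these four numbers take given values. Let $L_f(d)$ be the infimum of $\DM_f(\rho\|\sigma)$ over all states with $\Delta(\rho,\sigma)=d$.
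\end{definition}
If only Hermitian $X$ are allowed, measuring $X$ reduces the first problem to the classical one. For non-normal $X$ there is no such reduction.

\begin{definition}
For $p,q\ge0$ and $s\in(0,\frac12]$, put $\varphi_0:=0$ and
\begin{align}\label{def_phi}
\varphi_s(p,q)&:=\min_{s\le\gamma\le1/s}s\Bigl(\gamma p+\frac q\gamma\Bigr)-s^2(p+q)\\
&=\begin{cases}2s\sqrt{pq}-s^2(p+q),&\min\{p,q\}\ge s^2\max\{p,q\},\\ (1-s^2)\min\{p,q\},&\text{otherwise.}\end{cases}\nonumber
\end{align}
This function is non-negative and jointly continuous in $(s,p,q)$. For $\lambda,\mu>0$, define
\begin{align}\label{def_C}
C_f(\lambda,\mu):=\max_{0\le s\le1/2}\ \min_{P,Q}\Bigl\{D_f(P\|Q)+\sum_{i=1}^2\varphi_s(\lambda p_i,\mu q_i)\Bigr\},
\end{align}
where $P$ and $Q$ range over probability measures on two points.
\end{definition}

\section{Main results}
\begin{theorem}\label{th1}
Let $f$ be symmetric and $\kappa\in[0,1]$. Then
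\begin{align}\label{th1_eq}
\min_{\Delta_\kappa(\rho,\sigma)=d}\DM_f(\rho\|\sigma)=g(\sqrt d)\qquad\text{for every }d\in[0,1)
\end{align}
if and only if
\begin{align}\label{cond}
\frac{\sqrt{1-\kappa^2t^2}}{t}\,g'(t)\quad\text{is non-decreasing on }(0,1).
\end{align}
In that case $(R_{\sqrt d},R^\dagger_{\sqrt d})$ is a minimizer.
\end{theorem}

\begin{remark}
For $\kappa=0$, condition \eqref{cond} is the hypothesis of \cite[Theorem~1]{nishiyama22}. Diagonal states then give \eqref{source} on finite sets, and general measurable spaces follow by taking suprema over finite partitions. The new cases of Theorem~\ref{th1} are those with $\kappa>0$.
\end{remark}

The next two theorems do not require symmetry, except in part (b) of Theorem~\ref{th3}.

\begin{theorem}\label{th2}
For every $f$ and $d\in(0,1)$,
\begin{align}\label{th2_eq}
L_f(d)\ge\sup_{\lambda>0}\Bigl\{C_f(\lambda,\lambda)-\frac{\lambda(1-d)}2\Bigr\}.
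\end{align}
If $f$ is regular, equality holds.
\end{theorem}

\begin{theorem}\label{th3}
Let $a:=m_\rho-m_\sigma\ne0$ and $v_\rho,v_\sigma>0$.

(a) For every $f$,
\begin{align}\label{th3_eq}
V_f\ge\sup_{\lambda,\mu>0}\Bigl\{C_f(\lambda,\mu)-\Bigl(\frac1\lambda+\frac1\mu+\frac{|a|^2}{\lambda v_\rho+\mu v_\sigma}\Bigr)^{-1}\Bigr\}.
\end{align}
If $f$ is regular, equality holds.

(b) Let $f$ be symmetric and $r:=|a|/\sqrt{2(v_\rho+v_\sigma)+|a|^2}$. Then $V_f\ge L_f(r^2)$, with equality if $v_\rho=v_\sigma$. In particular, $V_f=g(r)$ for all such data with $v_\rho=v_\sigma$ if and only if \eqref{cond} holds with $\kappa=1$.
\end{theorem}

\subsection{Proofs}
The theorems rest on six lemmas. When $\tr(A+B)=2$, we call the pair of states $\frac12(A\oplus B)$, $\frac12(B\oplus A)$ the \emph{symmetrization} of $(A,B)$.

\begin{lemma}\label{lem_basic}
(a) For $A,B\ge0$,
\begin{align}
\Phi(A,B)&=\min_Y\bigl\{\tr AYY^*+\tr B(1-Y)^*(1-Y)\bigr\}\label{phi_min}\\
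&=\max_T\bigl\{2\re\tr A^{1/2}TB^{1/2}-\tr ATT^*-\tr BT^*T\bigr\}.\label{phi_max}
\end{align}
(b) On states, $\Delta_1=\Delta=1-2\Phi$, and $\Delta_\kappa(\rho,\sigma)=\kappa^{-2}\Delta(\rho_\kappa,\sigma_\kappa)$ for $\kappa>0$. Moreover, $\Delta_\kappa$ is non-decreasing in $\kappa$, and it equals $\Delta$ on diagonal states.

(c) $\Phi$ and $\DM_f$ are positively homogeneous and additive under direct sums.
\end{lemma}
\begin{proof}
(a) Write $Y_{ij}:=\langle\psi_i,Y\psi_j'\rangle$, and likewise for other matrices. The two expressions in braces are
\[
\sum_{i,j}\bigl(a_i|Y_{ij}|^2+b_j|c_{ij}-Y_{ij}|^2\bigr),\qquad
\sum_{i,j}\bigl(2\sqrt{a_ib_j}\re(T_{ij}\bar c_{ij})-(a_i+b_j)|T_{ij}|^2\bigr).
\]
Optimizing each entry gives the claim.

(b) The definitions give $\Delta=1-2\Phi$. For $\kappa=1$, the substitution $X=1-2Y$ and \eqref{phi_min} show that \eqref{def_kappa} equals $1-2\Phi$, with maximizer
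\begin{align}\label{maximizer}
X_{ij}=\frac{a_i-b_j}{a_i+b_j}\,c_{ij}.
\end{align}
The formula for $\kappa>0$ follows from $\rho_\kappa-\sigma_\kappa=\kappa(\rho-\sigma)$ by rescaling $X$. As a function of $\kappa\in[-1,1]$, the supremum in \eqref{def_kappa} is convex, and it is even (replace $X$ by $X^*$). So it is finite and non-decreasing on $[0,1]$. It is attained because the objective is a concave quadratic. For diagonal states, a diagonal $X$ achieves the value $\Delta$.

(c) Only the additivity of $\DM_f$ needs an argument. Measuring the blocks separately gives one inequality. For the other, compress each $E_i$ to the two blocks and use the subadditivity of $F$.
\end{proof}

The next lemma starts from Alberti's variational formula for the fidelity~\cite{alberti}, whose optimizer gives the Fuchs--Caves measurement~\cite{fuchs}. We restrict the spectrum of the variable, in the way that likelihood ratios are clipped in robust testing~\cite{huber}.

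\begin{lemma}\label{lem_key}
For $A,B\ge0$ and $s\in[0,\frac12]$, there is an orthonormal basis in which
\[
\sum_i\varphi_s(A_{ii},B_{ii})\le\Phi(A,B).
\]
\end{lemma}
\begin{proof}
Assume $s>0$, and let $n$ be the size of the matrices. Let $G$ minimize $\tr AG+\tr BG^{-1}$ over Hermitian matrices with $s\le G\le1/s$, and let $\nu$ be the minimum. We use an eigenbasis of $G$. By \eqref{def_phi} it suffices to prove
\begin{align}\label{key_goal}
s\nu-s^2\tr(A+B)\le\Phi(A,B).
\end{align}

Let $W:=A-G^{-1}BG^{-1}$ have positive and negative parts $W_\pm$. Optimality gives $\tr W(G'-G)\ge0$ for every feasible $G'$. Take $G'$ equal to $s$ on the range of $W_+$ and to $1/s$ on its orthogonal complement. Then
\[
\tr W_+(G-s)+\tr W_-(1/s-G)\le0 .
\]
Each term is the trace of a product of two positive semidefinite matrices, so both products vanish. Thus $GW_+=sW_+$ and $GW_-=W_-/s$, and consequently
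\[
G(A+W_-)G=B+s^2W_+ .
\]
Define the $n\times2n$ matrices $U_1:=[A^{1/2},\,W_-^{1/2}]$ and $U_2:=[B^{1/2},\,sW_+^{1/2}]$. The last identity says $(GU_1)(GU_1)^*=U_2U_2^*$, so $U_2=GU_1O$ for a unitary $O$. Then $U_1OU_2^*=U_1U_1^*G=G^{-1}U_2U_2^*$. Adding the traces of the last two expressions gives
\[
2s\tr U_1OU_2^*=s\nu+\tr W_-+s^2\tr W_+ .
\]
With $Z:=[U_1,U_2]$ and $\Omega:=\left(\begin{smallmatrix}0&O\\O^*&0\end{smallmatrix}\right)$, it follows that
\begin{align}\label{key1}
\tr Z(1-s\Omega)Z^*=\tr(A+B)-s\nu .
\end{align}

Let $\Pi:\mathbb C^{2n}\to\mathbb C^{4n}$ be the isometric embedding onto the first and third blocks. Then $Z_0:=Z\Pi=[A^{1/2},B^{1/2}]$, and $\Omega_0:=\Pi^*\Omega\Pi$ is a Hermitian contraction with zero diagonal blocks. Every positive definite $N$ satisfies $N\ge\Pi(\Pi^*N^{-1}\Pi)^{-1}\Pi^*$, because multiplying the right side by $N^{-1/2}$ on both sides gives an orthogonal projection. Take $N=1-s\Omega$. Since $\Omega^2=1$, we have $N^{-1}=(1+s\Omega)/(1-s^2)$, and \eqref{key1} yields
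\begin{align}\label{key2}
\tr(A+B)-s\nu\ge(1-s^2)\tr Z_0(1+s\Omega_0)^{-1}Z_0^* .
\end{align}

For $|x|\le1$, put $\theta(x):=\frac{1-s^2}{1-s^2x^2}\in(0,1]$ and $y(x):=sx\,\theta(x)$. Then
\[
\frac{1-s^2}{1+sx}=1-s^2+s^2x^2\theta(x)-y(x)\ge1-s^2+y(x)^2-y(x).
\]
The function $y$ is odd, so $y(\Omega_0)=\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$ for some $T$. The number $\tr Z_0\bigl(y(\Omega_0)-y(\Omega_0)^2\bigr)Z_0^*$ is exactly the expression in braces in \eqref{phi_max}. Hence the right side of \eqref{key2} is at least $(1-s^2)\tr(A+B)-\Phi(A,B)$, which proves \eqref{key_goal}.
\end{proof}

The next three lemmas show that Lemma~\ref{lem_key} loses nothing when $f$ is regular. They do not use the normalization $f(1)=0$. Regularity is preserved when the arguments of $F$ are exchanged or rescaled, and when a linear form is added. The first of the three is the standard optimality test for the concave program of~\cite{berta,fang}.

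\begin{lemma}\label{lem_stat}
Let $f$ be regular, and let $A,B\ge0$ be real $2\times2$ matrices with positive diagonals. Suppose that $x_i$ attains the maximum in \eqref{regular} at $(A_{ii},B_{ii})$, that $x_1\ne x_2$, and that
\begin{align}\label{stat}
A_{12}\bigl(\xi_1(x_1)-\xi_1(x_2)\bigr)+B_{12}\bigl(\xi_2(x_1)-\xi_2(x_2)\bigr)=0 .
\end{align}
Then $\DM_f(A\|B)=\sum_iF(A_{ii},B_{ii})$.
\end{lemma}
\begin{proof}
The function $\Lambda(X):=\tr A\xi_1(X)+\tr B\xi_2(X)$ is concave on the Hermitian matrices with spectrum in $I$. The operator Jensen inequality~\cite{hansen} gives $\sum_i\xi(y_i)E_i\le\xi(\sum_iy_iE_i)$ for operator concave $\xi$, numbers $y_i\in I$ and any measurement $(E_i)$. Since $F$ is differentiable, every tangent form of $F$ occurs in \eqref{regular}. Therefore $\DM_f(A\|B)\le\sup\Lambda$.

An operator concave $\xi$ is smooth, and the derivative of $X\mapsto\xi(X)$ at $X_0:=\diag(x_1,x_2)$ is entrywise multiplication by the divided differences $\xi[x_i,x_j]$ \cite[Chapter~V]{bhatia}. So the gradient of $\Lambda$ at $X_0$ has entries $A_{ij}\xi_1[x_i,x_j]+B_{ij}\xi_2[x_i,x_j]$. The diagonal entries vanish because $x_i$ is an interior maximizer, and the others vanish by \eqref{stat}. Hence $\sup\Lambda=\Lambda(X_0)=\sum_iF(A_{ii},B_{ii})$. The diagonal measurement attains this value.
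\end{proof}

\begin{lemma}\label{lem_ext}
Let $f$ be regular, $s\in(0,\frac12)$ and $F+\varphi_s\ge0$. Suppose that $F+\varphi_s$ vanishes at two points $(p_i,q_i)\in(0,\infty)^2$ with
\[
\sqrt{p_1q_1}>s(p_1+q_1),\qquad \sqrt{p_2q_2}<s(p_2+q_2).
\]
Then there are non-zero $2\times2$ matrices $A,B\ge0$ with $\DM_f(A\|B)+\Phi(A,B)\le0$.
\end{lemma}
\begin{proof}
Exchanging the two arguments if necessary, assume $q_2\le p_2$. Let $\gamma_i$ be the minimizer in \eqref{def_phi} at $(p_i,q_i)$, which is $\sqrt{q_i/p_i}$ clipped to $[s,1/s]$. The function $c(\gamma):=\gamma-s(1+\gamma^2)$ is negative outside $(s,1/s)$, and $p\,c(\sqrt{q/p})=\sqrt{pq}-s(p+q)$. Hence
\[
\gamma_1=\sqrt{q_1/p_1},\qquad\gamma_2=\max\{s,\sqrt{q_2/p_2}\},\qquad c(\gamma_1)>0>c(\gamma_2).
\]
Define column vectors $u:=(\sqrt{-c(\gamma_2)},\sqrt{c(\gamma_1)})$ and $w:=(\gamma_1u_1,\gamma_2u_2)$. Since $\sum_iu_i^2c(\gamma_i)=0$,
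\begin{align}\label{uw}
\langle u,w\rangle=s(|u|^2+|w|^2).
\end{align}
With $e_1,e_2$ the standard basis, put
\[
A:=uu^*+\zeta\,e_2e_2^*,\qquad B:=ww^*,\qquad\zeta:=u_2^2\bigl(\gamma_2^2p_2/q_2-1\bigr)\ge0 .
\]
Then $(A_{ii},B_{ii})$ is a positive multiple of $(p_i,q_i)$, and $\zeta(\gamma_2-s)=0$. By \eqref{uw},
\[
\sum_i\varphi_s(A_{ii},B_{ii})=2s\langle u,w\rangle-s^2(|u|^2+|w|^2)=s^2(|u|^2+|w|^2).
\]
The matrix $Y:=(w-su)w^*/|w|^2$ satisfies $(1-Y)w=su$, $Y^*u=sw$ and $\zeta Y^*e_2=0$. So \eqref{phi_min} gives
\begin{align}\label{ext1}
\Phi(A,B)\le s^2(|u|^2+|w|^2)=-\sum_iF(A_{ii},B_{ii}).
\end{align}

Next, $F(p,q)\ge-\varphi_s(p,q)\ge(s^2-s\gamma_i)p+(s^2-s/\gamma_i)q$, with equality at $(p_i,q_i)$. As $F$ is differentiable there, a maximizer $x_i$ in \eqref{regular} satisfies $\xi_1(x_i)=s^2-s\gamma_i$ and $\xi_2(x_i)=s^2-s/\gamma_i$. Thus $x_1\ne x_2$, and \eqref{stat} holds because $B_{12}=\gamma_1\gamma_2A_{12}$. Lemma~\ref{lem_stat} and \eqref{ext1} finish the proof.
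\end{proof}

\begin{lemma}\label{lem_conv}
Let $f$ be regular. If $\DM_f(A\|B)+\Phi(A,B)\ge0$ for all $A,B\ge0$, then $F+\varphi_s\ge0$ for some $s\in[0,\frac12]$.
\end{lemma}
\begin{proof}
By homogeneity we work on the segment $p+q=1$. The minimum of $F+\varphi_s$ over the segment exists and is continuous in $s$. Choose $s\in[0,\frac12]$ for which it is largest, call this value $\varepsilon$, and suppose $\varepsilon<0$. Let $\mathcal T$ be the compact set on which $F+\varphi_s=\varepsilon$.

The hypothesis for $1\times1$ matrices gives $F+pq\ge0$, so $\varphi_s<pq$ on $\mathcal T$. But $\varphi_s=pq$ whenever $\sqrt{pq}\in\{0,s\}$. Hence each point of $\mathcal T$ satisfies either $\sqrt{pq}>s$ or $0<\sqrt{pq}<s$.

Both kinds of points occur. Indeed, for $pq>0$ the function $s'\mapsto\varphi_{s'}(p,q)$ is strictly increasing on $[0,\sqrt{pq}]$ and strictly decreasing on $[\sqrt{pq},\frac12]$. Suppose $\sqrt{pq}>s$ throughout $\mathcal T$. Then $s<\frac12$, and for some $\delta>0$ we have $\sqrt{pq}>s+\delta$ on an open neighborhood of $\mathcal T$. Increasing $s$ slightly raises $F+\varphi_s$ strictly on this neighborhood. On its compact complement the minimum exceeds $\varepsilon$, and continues to do so. This contradicts the choice of $s$. If $0<\sqrt{pq}<s$ throughout $\mathcal T$, we decrease $s$ and argue in the same way.

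It follows that $0<s<\frac12$, and Lemma~\ref{lem_ext} applies to $F-\varepsilon(p+q)$. It gives $A,B$ with $\DM_f(A\|B)+\Phi(A,B)\le\varepsilon\tr(A+B)<0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_dual}
For $\lambda,\mu,x>0$, with infima taken over states,
\begin{align}
\inf\{\DM_f(\rho\|\sigma)+\Phi(\lambda\rho,\mu\sigma)\}&\ge C_f(\lambda,\mu),\label{dual1}\\
\inf\{\DM_f(\rho\|\sigma):\Phi(\lambda\rho,\mu\sigma)\le x\}&\ge\sup_{\tau>0}\{C_f(\tau\lambda,\tau\mu)-\tau x\}.\label{dual2}
\end{align}
Both are equalities if $f$ is regular. For every $f$ and real $C$, we have $C_f(\lambda,\mu)\ge C$ if and only if there are $s\in[0,\frac12]$ and $\beta\in\mathbb R$ with
\begin{align}\label{scalar}
F(p,q)+\varphi_s(\lambda p,\mu q)\ge Cq+\beta(p-q)\qquad\text{for all }p,q\ge0 .
\end{align}
\end{lemma}
\begin{proof}
As in the classical setting~\cite{harremoes}, convexity comes from direct sums. Let $C_0$ be the left side of \eqref{dual1}, and put
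\[
\Psi(A,B):=\DM_f(A\|B)+\Phi(\lambda A,\mu B)-C_0\tr B .
\]
By homogeneity, $\Psi\ge0$ whenever $\tr A=\tr B$. If $\tr(A_\pm-B_\pm)=\pm1$, taking the direct sum gives $\Psi(A_+,B_+)+\Psi(A_-,B_-)\ge0$. Since $\Psi$ is finite on positive scalars, $\beta:=\inf\Psi(A_+,B_+)$ is finite, and
\begin{align}\label{sep}
\Psi(A,B)\ge\beta\tr(A-B)\qquad\text{for all }A,B\ge0 .
\end{align}

The same argument, applied to two scalar pairs and the function $F(p,q)+\varphi_s(\lambda p,\mu q)-Cq$, shows that \eqref{scalar} holds for some $\beta$ whenever the inner minimum in \eqref{def_C} is at least $C$. The converse follows by summing \eqref{scalar} over two points. This proves the last assertion.

To get \eqref{dual1}, take $C=C_f(\lambda,\mu)$ and sum \eqref{scalar} over the points $(\rho_{ii},\sigma_{ii})$, in the basis that Lemma~\ref{lem_key} provides for $(\lambda\rho,\mu\sigma)$. If $f$ is regular, \eqref{sep} is the hypothesis of Lemma~\ref{lem_conv} for the regular function
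\[
F(p/\lambda,q/\mu)-C_0\,q/\mu-\beta(p/\lambda-q/\mu).
\]
Its conclusion is \eqref{scalar} with $C=C_0$, so \eqref{dual1} is an equality.

Inequality \eqref{dual2} follows from \eqref{dual1} and the homogeneity of $\Phi$. Let $\ell(x)$ be its left side. The function $\ell$ is non-increasing on $[0,\infty)$ and convex by Lemma~\ref{lem_basic}(c). It is finite for $x>0$, as $(R_t,R_t^\dagger)$ with $t$ near $1$ shows. So it has a subgradient $-\tau_0\le0$ at $x$. For $\tau>\tau_0$, all states then satisfy $\DM_f(\rho\|\sigma)+\tau\Phi(\lambda\rho,\mu\sigma)\ge\ell(x)+\tau_0x$. For regular $f$ this means $C_f(\tau\lambda,\tau\mu)\ge\ell(x)+\tau_0x$. Letting $\tau\downarrow\tau_0$ gives equality in \eqref{dual2}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th1}}\mbox{}
\begin{proof}
\emph{Sufficiency.} Let $\Delta_\kappa(\rho,\sigma)=d<1$ and $h_\kappa(t):=t^2/(1+\sqrt{1-\kappa^2t^2})$. In a given basis, write $\rho_{ii}=\pi_i(1+t_i)$ and $\sigma_{ii}=\pi_i(1-t_i)$ with $|t_i|\le1$, so that $\sum_i\pi_i=1$. We claim that in some basis
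\begin{align}\label{claim}
\sum_i\pi_ih_\kappa(t_i)\ge h_\kappa(\sqrt d).
\end{align}
For $\kappa>0$, put $s:=\frac12\sqrt{1-\kappa^2d}$. Then $\Phi(\rho_\kappa,\sigma_\kappa)=2s^2$ by Lemma~\ref{lem_basic}(b). Apply Lemma~\ref{lem_key} to $(\rho_\kappa,\sigma_\kappa)$ and use $\varphi_s(p,q)\ge2s\sqrt{pq}-s^2(p+q)$. We get $\sum_i\pi_i\sqrt{1-\kappa^2t_i^2}\le2s$. This is \eqref{claim}, because $\kappa^2h_\kappa(t)=1-\sqrt{1-\kappa^2t^2}$.

For $\kappa=0$, replacing $X$ by its Hermitian part does not decrease the objective in \eqref{def_kappa}. In an eigenbasis of a Hermitian maximizer, with eigenvalues $x_i$, we have $d=\sum_i\pi_i(2t_ix_i-x_i^2)\le\sum_i\pi_it_i^2$. This is again \eqref{claim}.

We conclude with Jensen's inequality, as in~\cite{nishiyama22}. Since $h_\kappa'(t)=t/\sqrt{1-\kappa^2t^2}$, condition \eqref{cond} says that $g$ is a convex function of $h_\kappa$ on $[0,1]$. This function is also non-decreasing, so
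\[
\DM_f(\rho\|\sigma)\ge\sum_i\pi_ig(t_i)\ge g(\sqrt d).
\]
The pair $(R_{\sqrt d},R^\dagger_{\sqrt d})$ satisfies the constraint and gives equality.

\emph{Necessity.} Fix $t\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Put $M:=\diag(1-\varepsilon,\varepsilon)$, $S:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $N:=tM+\delta S$. For small $\delta>0$, the matrices $M\pm N$ are positive definite. Let $(\rho,\sigma)$ be their symmetrization. Then $\Delta_\kappa(\rho,\sigma)<1$ and $\DM_f(\rho\|\sigma)=\DM_f(M+N\|M-N)$.

For a measurement with non-zero elements $E_i$, put $\pi_i:=\tr ME_i$ and $n_i:=\tr SE_i$. Then $\sum_in_i=0$ and $|n_i|\le\pi_i/\varepsilon$. Since $S=MS+SM$, the Cauchy--Schwarz argument of~\cite{braunstein} gives $n_i^2\le4\pi_i\tr SMSE_i$, and hence $\sum_in_i^2/\pi_i\le4$. The divergence of the outcome distributions is $\sum_i\pi_ig(t+\delta n_i/\pi_i)$. By these bounds, Taylor's formula at $t$ applies uniformly over measurements, and
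\begin{align}\label{nec1}
\DM_f(\rho\|\sigma)\le g(t)+2\delta^2g''(t)+o(\delta^2)\qquad(\delta\to0).
\end{align}

Now put $\eta:=\kappa t(1-2\varepsilon)$, $w_\pm:=2/(1\pm\eta)$ and $X:=\left(\begin{smallmatrix}t&\delta w_+\\ \delta w_-&t\end{smallmatrix}\right)$. Inserting $X\oplus(-X^*)$ into \eqref{def_kappa} gives
\begin{align}
\Delta_\kappa(\rho,\sigma)&\ge2\tr NX-\tfrac12\tr M(XX^*+X^*X)-\tfrac\kappa2\tr N(XX^*-X^*X)\nonumber\\
&=t^2+\delta^2\sum_\pm\Bigl(2w_\pm-\frac{1\pm\eta}2w_\pm^2\Bigr)=t^2+\frac{4\delta^2}{1-\eta^2}.\label{nec2}
\end{align}
If \eqref{th1_eq} holds, then \eqref{nec1}, \eqref{nec2} and the monotonicity of $g$ give $g''(t)\ge g'(t)/(t(1-\eta^2))$. Letting $\varepsilon\to0$, we obtain
\[
g''(t)-\frac{g'(t)}{t(1-\kappa^2t^2)}\ge0 .
\]
The left side, multiplied by $\sqrt{1-\kappa^2t^2}/t$, is the derivative of the function in \eqref{cond}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th2}}\mbox{}
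\begin{proof}
For $\theta\in(0,1]$, replacing $(\rho,\sigma)$ by $(\theta\rho\oplus(1-\theta),\,\theta\sigma\oplus(1-\theta))$ multiplies both $\Delta$ and $\DM_f$ by $\theta$. Hence
\begin{align}\label{Lmono}
L_f(d)=\inf\{\DM_f(\rho\|\sigma):\Delta(\rho,\sigma)\ge d\}.
\end{align}
Since $\Delta=1-2\Phi$, the theorem is \eqref{dual2} with $\lambda=\mu=1$ and $x=(1-d)/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th3}}\mbox{}
\begin{proof}
Replacing $X$ by $(m_\rho-X)/a$, we may assume that the means are $0$ and $1$. For $\lambda,\mu>0$ and $N\ge0$, the Cauchy--Schwarz inequality gives
\begin{align}\label{omega}
\omega(N):=\min_{y,z\in\mathbb C}\bigl\{\lambda|y|^2+N|z|^2+\mu|1-y-z|^2\bigr\}=\Bigl(\frac1\lambda+\frac1\mu+\frac1N\Bigr)^{-1},
\end{align}
with $\omega(0)=0$. The function $\omega$ is strictly increasing and stays below $(1/\lambda+1/\mu)^{-1}$.

(a) Put $N:=\lambda v_\rho+\mu v_\sigma$. For $Y=y+zX$, the objective in \eqref{phi_min} for $(\lambda\rho,\mu\sigma)$ equals the objective in \eqref{omega}. Therefore
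\begin{align}\label{moment}
\Phi(\lambda\rho,\mu\sigma)\le\omega(N),
\end{align}
and \eqref{dual1} gives \eqref{th3_eq}.

For the converse, regard $V_f$ as a function of the two variances on $[0,\infty)^2$. It is convex, by direct sums of triples. It is also non-increasing in each variable. Indeed, tensoring both states with $\diag(1,0)$ and replacing $X$ by $X\otimes1+1\otimes\left(\begin{smallmatrix}0&c_1\\c_2&0\end{smallmatrix}\right)$ adds $|c_1|^2$ and $|c_2|^2$ to the variances, and changes neither the means nor $\DM_f$. The pairs $(R_t,R_t^\dagger)$ with $t$ near $1$ admit arbitrarily small variances, so $V_f$ is finite on $(0,\infty)^2$.

Let $(-\lambda_0,-\mu_0)$ be a subgradient at the given variances. Then $\lambda_0,\mu_0\ge0$. Fix $\lambda>\lambda_0$ and $\mu>\mu_0$. Every triple with means $0,1$ and variances $v_1,v_2$ satisfies
\begin{align}\label{subgrad}
\DM_f(\rho\|\sigma)+\lambda v_1+\mu v_2\ge V_f+\lambda_0v_\rho+\mu_0v_\sigma ,
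\end{align}
where $V_f$ is evaluated at the given variances.

Take any states with $\Phi(\lambda\rho,\mu\sigma)\le\omega(N)$. Let $Y$ attain \eqref{phi_min} for $(\lambda\rho,\mu\sigma)$, and write its means as $y$ and $y+z$. If $z=0$, the objective is at least $(1/\lambda+1/\mu)^{-1}>\omega(N)$, which is impossible. So $(Y-y)/z$ has means $0,1$ and some variances $v_1,v_2$. By \eqref{omega},
\[
\omega(\lambda v_1+\mu v_2)\le\Phi(\lambda\rho,\mu\sigma)\le\omega(N),
\]
so $\lambda v_1+\mu v_2\le N$. Now \eqref{subgrad} gives
\[
\DM_f(\rho\|\sigma)\ge V_f-(\lambda-\lambda_0)v_\rho-(\mu-\mu_0)v_\sigma .
\]
If $f$ is regular, equality in \eqref{dual2} shows that $\sup_\tau\{C_f(\tau\lambda,\tau\mu)-\tau\omega(N)\}$ has the same lower bound. The term subtracted in \eqref{th3_eq} is homogeneous of degree one in $(\lambda,\mu)$, so the right side of \eqref{th3_eq} has this lower bound too. Letting $(\lambda,\mu)\to(\lambda_0,\mu_0)$ proves equality.

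(b) For $\lambda=\mu=1$, \eqref{moment} reads $\Delta(\rho,\sigma)\ge r^2$. So $V_f\ge L_f(r^2)$ by \eqref{Lmono}.

Conversely, let $v_\rho=v_\sigma$, and take states with $\Delta(\rho,\sigma)=d:=r^2$. The matrix $X$ in \eqref{maximizer} has real means and satisfies
\[
\tr(\rho-\sigma)X=\tr\rho XX^*+\tr\sigma X^*X=2d .
\]
In the symmetrization of $(\rho,\sigma)$, which has the same $\DM_f$, the matrix $X\oplus(-X^*)$ therefore has means $\pm d$ and both variances equal to $d-d^2$. After the affine change that makes the means $0$ and $1$, both variances are $(1-d)/(4d)=v_\rho$. Hence $V_f\le L_f(r^2)$. The last assertion follows from Theorem~\ref{th1}.
\end{proof}

\section{Applications of main results}
\subsection{Inequalities for the Petz triangular discrimination}
We begin with an asymmetric divergence. Write $\DM$ for the measured relative entropy, which is $\DM_f$ for $f(y)=y\ln y$. Let $c_0=1.5936\ldots$ be the positive root of $c=2(1-e^{-c})$.

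\begin{corollary}\label{cor_KL}
For $k>e^{c_0}$, put
\[
z:=\frac{k\ln k}{k-1},\qquad\theta:=\frac k{k+z-2},\qquad x:=\theta(z-1),\qquad d:=\frac{2x}z-1 .
\]
Every $d\in(0,1)$ arises in this way, and
\[
\min_{\Delta(\rho,\sigma)=d}\DM(\rho\|\sigma)=\ln x-(1-\theta)\ln k .
\]
Moreover, $\DM(\rho\|\sigma)\ge c_0\Delta(\rho,\sigma)$ for all states, and $c_0$ cannot be increased.
\end{corollary}
\begin{proof}
The number $z$ increases from $2$ to $\infty$ with $k$. The number $d$ is continuous in $k$ and tends to $0$ and $1$ at the two ends. Put
\[
s:=\frac{\sqrt x}z,\qquad\lambda:=\frac{z\ln k}{z-1},\qquad\chi(y):=\frac xk+\lambda s^2(y-1).
\]
Since $x<z-1$, we have $s<\frac12$. Direct substitution gives $\chi(z)=x=s^2z^2$ and $\chi(2)=1$.

The function $\psi(y):=\ln\chi(y)+\lambda/y$ on $[1,\infty)$ satisfies $\psi(1)=\psi(z)$. Its derivative has the sign of the quadratic $s^2y^2-\chi(y)$. One root of this quadratic is $z$, and by Rolle's theorem the other lies in $(1,z)$. Hence $\psi\ge\psi(z)$ on $[1,\infty)$. From $F(p,q)\ge p(1+\ln\chi(y))-q\chi(y)$ we get, for $y\ge1$,
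\[
F(p,q)+\lambda\bigl[(1/y-s^2)p+s^2(y-1)q\bigr]\ge\psi(z)\,p+\frac xk(p-q).
\]
With $y=1/(s\gamma)$, the bracket is the expression minimized in \eqref{def_phi}. So $C_f(\lambda,\lambda)\ge\psi(z)$, and \eqref{dual1} gives
\begin{align}\label{KLline}
\DM(\rho\|\sigma)+\frac\lambda2\bigl(1-\Delta(\rho,\sigma)\bigr)\ge\ln x+\frac\lambda z .
\end{align}

To attain this bound, put $w:=(\sqrt\theta,\sqrt{1-\theta})$ and
\[
\rho:=ww^*,\qquad\sigma:=\frac1x\begin{pmatrix}w_1^2&zw_1w_2\\ zw_1w_2&kw_2^2\end{pmatrix}.
\]
The matrix $\sigma$ has trace one, and it is positive semidefinite because $\ln k\le(k-1)/\sqrt k$. Lemma~\ref{lem_stat} with $(x_1,x_2)=(x,x/k)$ gives $\DM(\rho\|\sigma)=\ln x-(1-\theta)\ln k$. Multiplying out shows that $(1+\sigma)^{-1}w=(1-1/z)w_1e_1$. Therefore
\[
\Phi(\rho,\sigma)=1-\langle w,(1+\sigma)^{-1}w\rangle=1-x/z ,
\]
so $\Delta(\rho,\sigma)=d$. Since $\lambda(1-1/z)=\ln k$, equality holds in \eqref{KLline}.

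Thus $\lambda/2$ is a subgradient at $d$ of the convex function $L_f$, which is continuous and zero at $0$. As $k\downarrow e^{c_0}$, we have $d\downarrow0$ and $\lambda/2\to c_0$. Hence $\inf_dL_f(d)/d=c_0$.
\end{proof}

The best linear constant can be found for every regular $f$.

\begin{corollary}\label{cor_lin}
Let $h(y)$ equal $\frac12-y$ for $y\le\frac14$, $(\sqrt y-1)^2$ for $\frac14\le y\le4$, and $\frac y2-1$ for $y\ge4$. If $f$ is regular, the largest $c$ such that $\DM_f\ge c\,\Delta$ on all pairs of states is
\[
\inf_{y>0,\,y\ne1}\frac{f(y)-f'(1)(y-1)}{h(y)} .
\]
\end{corollary}
\begin{proof}
Let $c>0$. By Lemma~\ref{lem_dual}, the inequality holds if and only if \eqref{scalar} holds with $\lambda=\mu=2c$ and $C=c$, for some $s$ and $\beta$. At $p=q=1$ this requires $4s(1-s)\ge1$, so $s=\frac12$. Since $h(y)=\frac{y+1}2-2\varphi_{1/2}(y,1)$, condition \eqref{scalar} becomes $f(y)-c\,h(y)\ge(\beta-\frac c2)(y-1)$ for all $y>0$. Differentiating at $y=1$ forces $\beta-\frac c2=f'(1)$.
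\end{proof}

We next apply Theorem~\ref{th1} to symmetric divergences.
\begin{itemize}
\item \emph{Symmetrized $\alpha$-divergences.} With $t=\tanh\vartheta$, we have $g''(t)/h_1''(t)=4\cosh((2\alpha-1)\vartheta)$, which is non-decreasing for $t\ge0$. Since $g'(0)=h_1'(0)=0$, the ratio $g'/h_1'$ is non-decreasing as well. So \eqref{cond} holds with $\kappa=1$ for every real $\alpha$. The orders $1$ and $\frac12$ give
\begin{align}
\tfrac12\bigl(\DM(\rho\|\sigma)+\DM(\sigma\|\rho)\bigr)&\ge\sqrt\Delta\,\ln\frac{1+\sqrt\Delta}{1-\sqrt\Delta},\label{jeffreys}\\
\Delta(\rho,\sigma)+\|\sqrt\rho\sqrt\sigma\|_1^2&\le1 .\label{fid}
\end{align}
In \eqref{fid} we used that $\|\sqrt\rho\sqrt\sigma\|_1$ is the least Bhattacharyya coefficient over measurements~\cite{fuchs}. The Nussbaum--Szko{\l}a distributions give only the weaker forms with Umegaki's relative entropy and $\tr\sqrt\rho\sqrt\sigma$. Inequality \eqref{fid} can also be deduced from Uhlmann's theorem and data processing for $\Delta$.

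\item \emph{Jensen--Shannon divergence.} Here $\DM_f$ is the accessible information of two equiprobable states, and $g'(t)=\operatorname{artanh}t$. Condition \eqref{cond} becomes $(1-\kappa^2)\sum_{n\ge1}t^{2n}\ge\sum_{n\ge1}t^{2n}/(2n+1)$. So \eqref{th1_eq} holds exactly when $\kappa^2\le\frac23$. For $\kappa=1$, the tight bounds are given by Theorem~\ref{th2} and Corollary~\ref{cor_lin}.
\end{itemize}

\subsection{Application to quantum thermodynamics}
Let $\rho$ be a positive definite state, and let $\sigma:=\Theta\rho\Theta$ be its reversal under a unitary involution $\Theta$. The quantity $\DM(\rho\|\sigma)=\DM(\sigma\|\rho)$ is the largest irreversibility that a measurement on one copy can display. Let $J$ and $K$ be Hermitian, with $\Theta J\Theta=-J$ and $\Theta K\Theta=K$. Assume $\langle J\rangle\ne0$ and $\Var K>0$, where moments are taken in $\rho$.

For real $c$, the matrix $X=J+\mathrm icK$ has $a=2\langle J\rangle$ and
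\[
v_\rho=v_\sigma=\Var J+c^2\Var K-c\,\langle\mathrm i[J,K]\rangle>0 .
\]
We minimize over $c$ and apply Theorem~\ref{th3}(b) to the symmetrized Kullback--Leibler divergence. This gives
\[
\DM(\rho\|\sigma)\ge r\ln\frac{1+r}{1-r},\qquad
\frac1{r^2}=1+\frac1{\langle J\rangle^2}\Bigl(\Var J-\frac{\langle\mathrm i[J,K]\rangle^2}{4\Var K}\Bigr).
\]
Without the commutator, this has the form of the thermodynamic uncertainty relation in~\cite{timpanaro}. Thus the part of the variance of $J$ that is forced by Robertson's uncertainty relation may be subtracted, even when only measured irreversibility is counted.

\section{Conclusion}
For symmetric $f$, we found the exact condition under which the binary bound \eqref{source} holds for finite-dimensional quantum states and all extensions that satisfy data processing. For regular $f$, including asymmetric ones, we determined the tight bound under a given Petz triangular discrimination and under given means and ordered variances.

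When $f$ is neither regular nor covered by Theorem~\ref{th1}, we have proved \eqref{th2_eq} only as a lower bound. Finding $L_f$ in that case, and treating infinite-dimensional states, are left open.

\end{document}
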